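\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\bR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ud}{\,\mathrm{d}}
\newcommand{\ue}{\mathrm{e}}
\newcommand{\MI}{\mathrm{I}}
\newcommand{\KL}{\mathrm{D}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\title{On the Comparison of Signal-Dependent Gaussian Noise Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When the variance of Gaussian noise depends on the signal, more noise can mean more capacity. We study when one such channel has a larger mutual information than another for every input distribution, and hence a larger capacity under every input constraint. The noise is scalar or isotropic. Our main theorem concerns smooth families of channels in which larger variances have larger relative growth rates: mutual information decreases for every input if and only if the relative entropy between every two input letters decreases. For an arbitrary smooth increase of the variance function, we find to within a factor of two the signal-to-noise ratio (SNR) above which no input benefits from the increase. We solve the comparison problem completely for two standard models with unbounded input alphabets. One memoryless noncoherent Rician channel dominates another exactly when its average gain and its line-of-sight fraction are both at least as large. For the shot-noise channel, the order is also given by two explicit inequalities. This yields capacity regions and secrecy capacities for pairs of channels that are neither degraded nor less noisy. Finally, for continuous variance functions on the real line, less noise is always better under a received power constraint. The argument also gives two exact capacity formulas.
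\end{abstract}

\section{Introduction}
An additive Gaussian signal-dependent noise (AGSDN) channel maps its input $X$ to
\begin{equation}\label{eq:agsdn}
Y=\sqrt{\gamma}\,X+\sigma(X)Z,
\end{equation}
where $Z$ is standard Gaussian and independent of $X$, and $\gamma\ge0$ is the SNR parameter. Ghourchian, Aminian, Gohari, Mirmohseni and Nasiri-Kenari \cite{source} studied this channel for general $\sigma$ and found that its capacity is not monotone in $\sigma$. On the input set $(0,1)$, the capacity is finite for $\sigma(x)=1$ and infinite for $\sigma(x)=1/x$. The reason is that the noise level itself carries information.

This raises the question of what makes one AGSDN channel better than another. It arises, for instance, in the following settings.
\begin{enumerate}
\item Optical and molecular receivers are modeled by $\sigma^2(x)=a+bx$ \cite{moser,source}. Raising $b$ adds noise, but it also makes the noise more informative. One would like to know which of two receivers is preferable, whatever the modulation.
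\item A fading channel with a line of sight and no channel state information is an AGSDN channel with $\sigma^2(x)=a+b|x|^2$. Moving power from the direct path to the scattered paths moves information from the mean of the output to its variance. One would like to know whether this can ever help.
\item The capacity region of a broadcast channel is known when one receiver has the larger mutual information for every input \cite{elgamal}. To use this result, one must verify an inequality over all input distributions.
\end{enumerate}
In each case the relevant relation is the \emph{more capable} order of K\"orner and Marton \cite{km}. It is equivalent to an inequality between capacities under all input constraints. This paper gives criteria for the order that involve only two input letters at a time.

\textbf{Related works:}
Capacity bounds and optimal inputs for a single AGSDN channel are studied in \cite{source,moser,chan}, and for noncoherent Rician fading in \cite{lm,gpv}. The wiretap channel with shot noise is treated in \cite{sr} under a degradedness assumption. For the continuous-time Poisson broadcast channel, where binary inputs suffice, the more capable order is determined in \cite{kne}. Pairwise divergences are used in \cite{kt} to bound the entropy of a mixture.

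The closest results assume a constant variance. Guo, Shamai and Verd\'u \cite{gsv} express the derivative of mutual information in the SNR as an estimation error. Aishwarya and Li \cite{al} prove that any contraction of the signal points reduces mutual information, with no need for a continuous motion. That theorem is an entropic form of the Kneser--Poulsen conjecture on unions of balls. We borrow two ideas from work on that conjecture: writing a derivative as a weighted sum over pairs \cite{csikos}, and adding two dimensions to the space \cite{bc}. When the variances change, the derivative contains further terms that have no definite sign. Controlling them is the main step of this paper.

\textbf{Our contributions:}
\begin{itemize}
\item We consider smooth families of channels with isotropic Gaussian noise. If larger variances have larger relative growth rates, the family decreases in the more capable order exactly when all pairwise relative entropies decrease. Without that assumption, we prove a sufficient condition of the same form. For increasing noise, the necessary and the sufficient conditions differ by at most a factor of two in SNR. We do not know whether this factor can always be removed.
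\item We show that mutual information in \eqref{eq:agsdn} is nondecreasing in $\gamma$ for every $\sigma$ and every input. For two similarly ordered variance functions, the channels are ordered at all SNRs exactly when one noise is both larger and flatter on a logarithmic scale.
\item We determine the more capable order among shot-noise channels on $[0,\infty)$, and among memoryless noncoherent Rician channels with one transmit antenna, a common number of receive antennas and i.i.d.\ scattering. In particular, at a fixed average gain, mutual information is nondecreasing in the Rician factor for every input. These comparisons do not in general follow from data processing.
\item For continuous $\sigma$ on $\bR$, we show that capacity under a received power constraint is monotone in $\sigma$. We compute it for exponential $\sigma$. We also give a peak-limited channel with a closed-form capacity and no finitely supported optimal input.
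\end{itemize}

Section \ref{sec:def} fixes notation, and Section \ref{sec:main} states the results. Section \ref{sec:lem} collects the lemmas, and Section \ref{sec:num} gives a numerical example. All proofs are in Section \ref{sec:proofs}.

\section{Definitions and Notations}\label{sec:def}
Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $z_+=\max\{z,0\}$. The input alphabet $\cX$ is a Borel subset of a Euclidean space, and all functions on it are Borel measurable. Mutual information may be infinite.

\begin{definition}[Channel]
For $m:\cX\to\bR^d$ and $s:\cX\to(0,\infty)$, the channel $W=(m,s)$ is
\[
Y=m(X)+\sqrt{s(X)}\,Z,\qquad Z\sim\cN(0,I_d)\text{ independent of }X.
\]
We write $\MI(\mu,W)$ for $\MI(X;Y)$ when $X\sim\mu$.
\end{definition}
The relative entropy between the outputs of two letters is
\begin{equation}\label{eq:kl}
\KL_W(x\|x')=\frac{|m(x)-m(x')|^2}{2s(x')}+\frac d2\,F\!\left(\frac{s(x)}{s(x')}\right),
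\qquad F(r)=r-1-\log r.
\end{equation}

\begin{definition}[Orders \cite{km}]
$W_1$ is \emph{more capable} than $W_2$, written $W_1\succeq W_2$, if $\MI(\mu,W_1)\ge\MI(\mu,W_2)$ for every $\mu$. It is \emph{less noisy} than $W_2$ if $\MI(U;Y_1)\ge\MI(U;Y_2)$ for every Markov chain $U-X-(Y_1,Y_2)$.
\end{definition}
If $W_2$ is a degraded version of $W_1$, then $W_1$ is less noisy, and a less noisy channel is more capable.

\begin{definition}[Smooth family]
A family $W_\tau=(m_\tau,s_\tau)$, indexed by an interval, is \emph{smooth} if $m_\tau(x)$ and $s_\tau(x)$ are continuously differentiable in $\tau$ for each $x$. It is \emph{decreasing} if $W_\tau\succeq W_{\tau'}$ whenever $\tau\le\tau'$.
\end{definition}
For a smooth family, $\epsilon_\tau(x)=\partial_\tau\log s_\tau(x)$ is the relative growth rate of the variance. Suppressing $\tau$, we set
\begin{align}
A(x,x')&=\partial_\tau|m(x)-m(x')|^2-\min\{\epsilon(x),\epsilon(x')\}\,|m(x)-m(x')|^2,\label{eq:A}\\
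B(x,x')&=d\,\big(s(x)-s(x')\big)\big(\epsilon(x)-\epsilon(x')\big).\label{eq:B}
\end{align}
Thus $A$ measures how fast two means separate relative to the noise, and $B$ measures how fast the ratio of two variances moves away from one. An inequality involving $A$ and $B$ is meant to hold for all $\tau,x,x'$.

\section{Main Results}\label{sec:main}

\subsection{A Pairwise Criterion}
\begin{theorem}\label{thm:main}
Let $(W_\tau)$ be a smooth family.
\begin{enumerate}[(i)]
\item All the functions $\tau\mapsto\KL_{W_\tau}(x\|x')$ are nonincreasing if and only if $A+B\le0$. This condition is necessary for the family to be decreasing.
\item Suppose that $s_\tau(x)>s_\tau(x')$ always implies $\epsilon_\tau(x)\ge\epsilon_\tau(x')$, that is, $B\ge0$. Then the family is decreasing if and only if $A+B\le0$.
\item With no assumption on the sign of $B$, the family is decreasing if $A+B+|B|\le0$.
\end{enumerate}
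\end{theorem}
See Section \ref{pf:main} for the proof. No regularity in $x$ is needed.

For fixed means $m(x)=\sqrt\gamma\,x$, we have $A=-\gamma\min\{\epsilon(x),\epsilon(x')\}|x-x'|^2$, while $B$ does not depend on $\gamma$. Since $B+|B|=2B_+$, the theorem takes the following form.

\begin{corollary}\label{cor:thr}
Consider \eqref{eq:agsdn} on $\cX\subseteq\bR^d$, with a smooth family of variances $\sigma_\tau^2=s_\tau$ that is nondecreasing in $\tau$. Let $\gamma^*$ be the least $\gamma\ge0$ such that
\[
B(x,x')\le\gamma\min\{\epsilon(x),\epsilon(x')\}\,|x-x'|^2\qquad\text{for all }\tau,x,x',
\]
and put $\gamma^*=\infty$ if there is none. If $\gamma<\gamma^*$, some increase of the noise within the family strictly increases the mutual information of some input. If $\gamma\ge2\gamma^*$, this never happens. If $B\ge0$, it never happens for $\gamma\ge\gamma^*$.
\end{corollary}
If $B\le0$, then $\gamma^*=0$. So the threshold is exact when the relative growth rate is an increasing function of the variance, and also when it is a decreasing one.

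\subsection{Two Variance Functions}
Let $\cX\subseteq\bR^d$ have at least two points, and let $W^\gamma_\sigma$ be the channel \eqref{eq:agsdn} with $\sigma>0$.

\begin{theorem}\label{thm:two}\
\begin{enumerate}[(i)]
\item For every $\sigma$ and every $\mu$, the function $\gamma\mapsto\MI(\mu,W^\gamma_\sigma)$ is nondecreasing.
\item Suppose that $\sigma_1,\sigma_2$ are similarly ordered: $(\sigma_1(x)-\sigma_1(x'))(\sigma_2(x)-\sigma_2(x'))\ge0$ for all $x,x'$. Then $W^\gamma_{\sigma_1}\succeq W^\gamma_{\sigma_2}$ for every $\gamma>0$ if and only if
\begin{equation}\label{eq:flat}
\sigma_1(x)\le\sigma_2(x)\quad\text{and}\quad
\left|\log\frac{\sigma_2(x)}{\sigma_2(x')}\right|\le\left|\log\frac{\sigma_1(x)}{\sigma_1(x')}\right|
\qquad\text{for all }x,x'.
\end{equation}
\item Suppose that $\ue^{\eta}\sigma_1^2\le\sigma_2^2\le S$ for constants $\eta,S>0$, and that $\log\sigma_1^2$ and $\log\sigma_2^2$ are $K$-Lipschitz. Then $W^\gamma_{\sigma_1}\succeq W^\gamma_{\sigma_2}$ for every $\gamma\ge4dSK^2/\eta$.
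\end{enumerate}
\end{theorem}
See Section \ref{pf:two} for the proof. Under the assumptions of (iii), the effect observed in \cite{source} disappears above an SNR that does not depend on the input or its constraints.

\begin{example}
An optical receiver with gain $g>0$ and thermal, shot and relative intensity noise observes $gX+\sqrt{p(gX)}\,Z$. Here $X\ge0$ and $p(z)=c_0+c_1z+c_2z^2$, with $c_0>0$ and $c_1,c_2\ge0$. After division by $g$, the variance is $p(gx)/g^2$, which decreases in $g$. For $x>x'$, the ratio $p(gx)/p(gx')$ is nondecreasing in $g$, because $\log p(\ue^z)$ is convex and nondecreasing. By (ii), the receiver with the larger gain is more capable.
\end{example}

\begin{remark}
Part (ii) fails for general noise. Take $Z$ uniform on $[-1,1]$, $\gamma=1$ and $\cX=\{0,1\}$, with $\sigma_1(0)=1$, $\sigma_1(1)=2$ and $\sigma_2\equiv2$. Then \eqref{eq:flat} holds, but $\KL(0\|1)$ rises from $\log2$ to $\infty$. An input that rarely uses the letter $0$ is therefore better served by the second channel.
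\end{remark}

\subsection{Shot Noise and Rician Fading}
For these two models we can decide the order for every pair of channels.

\begin{theorem}\label{thm:exact}\
\begin{enumerate}[(i)]
\item For $k=1,2$, let $W_k$ be $Y_k=X+\sqrt{a_k+b_kX}\,Z$ on $\cX=[0,\infty)$, where $a_k>0$ and $b_k\ge0$. Then $W_1\succeq W_2$ if and only if
\begin{equation}\label{eq:shot}
b_1\le b_2\qquad\text{and}\qquad
\frac1{a_1}+\frac{b_1^2}{2a_1^2}\ge\frac1{a_2}+\frac{b_2^2}{2a_2^2}.
\end{equation}
\item For $k=1,2$, let $W_k$ be $Y_k=H_kX+N_k\in\mathbb C^n$ on $\cX=\mathbb C$. Here $H_k\sim\mathcal{CN}(h_k,\nu_kI_n)$ and $N_k\sim\mathcal{CN}(0,I_n)$ are unobserved, and independent of each other and of $X$. Let $P_k=\E|H_k|^2>0$ and $\kappa_k=|h_k|^2/P_k$. Then $W_1\succeq W_2$ if and only if
\begin{equation}\label{eq:rice}
P_1\ge P_2\qquad\text{and}\qquad\kappa_1\ge\kappa_2.
\end{equation}
\item If $b_1/a_1<b_2/a_2$ in (i), or $\nu_1<\nu_2$ in (ii), then $W_1$ is not less noisy than $W_2$. In particular, $W_2$ is not a degraded version of $W_1$.
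\end{enumerate}
\end{theorem}
See Section \ref{pf:exact} for the proof. For example, whenever $P_1=P_2$ and $\kappa_1>\kappa_2$, the first channel is more capable than the second but not less noisy. Conditions \eqref{eq:shot} and \eqref{eq:rice} remain sufficient on any subset of the input alphabet.

\begin{corollary}\label{cor:bc}
Let $W_1\succeq W_2$ be a pair given by Theorem \ref{thm:two} or \ref{thm:exact}. Restrict the input to a compact set on which the variances are continuous. The capacity region of the memoryless broadcast channel with these components is the closure of the set of nonnegative pairs $(R_1,R_2)$ with
\[
R_2\le\MI(U;Y_2),\qquad
R_1+R_2\le\min\big\{\MI(X;Y_1),\ \MI(X;Y_1|U)+\MI(U;Y_2)\big\}
\]
for some $U-X-(Y_1,Y_2)$. If the second receiver is an eavesdropper, the secrecy capacity is $\sup_\mu[\MI(\mu,W_1)-\MI(\mu,W_2)]$.
\end{corollary}
These are the formulas proved for more capable pairs by El Gamal \cite{elgamal} and by Csisz\'ar and K\"orner \cite{ck}. All mutual informations here are finite, so their converses apply unchanged, and achievability passes to continuous alphabets by the usual quantization \cite[Section 3.4]{ek}. What is new is that these channels satisfy the hypothesis.

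\subsection{Received Power Constraints and Exact Capacities}
The more capable order uses the same input on both channels. If the constraint is on the output, the input can be adapted to the channel, and the pointwise order of the variances is enough. Let $d=\gamma=1$. For $\cX=\bR$, put
\[
C(\sigma,P)=\sup\{\MI(X;Y):\E[Y^2]\le P\},
\]
for those $P$ at which the constraint can be met.

\begin{theorem}\label{thm:out}\
\begin{enumerate}[(i)]
\item If $0<\sigma_1\le\sigma_2$ are continuous on $\bR$, then $C(\sigma_1,P)\ge C(\sigma_2,P)$.
\item If $\sigma(x)=\sigma_0\ue^{cx}$ with $\sigma_0>0$, then
\[
C(\sigma,P)=\max_{z:\,z^2<P}\ \frac12\log\frac{P-z^2}{\sigma^2(z)}.
\]
\item Let $\cX=[-u,u]$ with $u>0$, and let $\sigma^2(x)\in(0,1]$ solve $F(\sigma^2(x))=u^2-x^2$. With no other constraint, the capacity is $u^2/2$. It is attained by an input without atoms, and by no input of finite support.
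\end{enumerate}
\end{theorem}
See Section \ref{pf:out} for the proof. Part (iii) shows that the discreteness theorems of \cite{smith,chan} do not extend to all continuous positive variance functions.

\section{Some Useful Lemmas}\label{sec:lem}
The first lemma contains two standard facts.

\begin{lemma}\label{lem:red}
(i) If $\MI(\mu,W_1)\ge\MI(\mu,W_2)$ for every finitely supported $\mu$, then $W_1\succeq W_2$. (ii) If $W_1\succeq W_2$, then $\KL_{W_1}(x\|x')\ge\KL_{W_2}(x\|x')$ for all $x,x'$.
\end{lemma}
A law with finitely many masses $p_i$ at points $x_i$ is the only law that satisfies the cost constraints $\E[p_i-\mathbf 1\{X=x_i\}]\le0$. Hence $W_1\succeq W_2$ is equivalent to the ordering of capacities under all cost constraints.

For the next two lemmas, fix such a law, with all $p_i>0$, and write $m_i=m(x_i)$, $s_i=s(x_i)$ and $\beta_i=1/s_i$. For $y\in\bR^d$ and an auxiliary variable $t\ge0$, define
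\[
q_i(y,t)=\frac{p_i}{(2\pi s_i)^{d/2}}\exp\left(-\frac{\beta_i|y-m_i|^2}{2}-\beta_it\right),
\qquad Q=\sum_iq_i,\qquad w_{ij}=\frac{q_iq_j}{Q}.
\]
At $t=0$, $q_i$ is the joint density of input and output. One may view $2t$ as the squared length of two extra output coordinates. Put
\[
\omega_{ij}(t)=\beta_i\beta_j\int w_{ij}\ud y,\qquad
G_{ij}(t)=\beta_i\beta_j\int w_{ij}\,(y-m_i)\cdot(m_j-m_i)\ud y.
\]

\begin{lemma}[Derivative formula]\label{lem:der}
For a smooth family, let $\epsilon_i=\epsilon(x_i)$, $A_{ij}=A(x_i,x_j)$ and $B_{ij}=B(x_i,x_j)$. Then
\begin{equation}\label{eq:der}
2\,\partial_\tau\MI(\mu,W_\tau)=\int_0^\infty\Big[\sum_{i<j}\omega_{ij}(t)(A_{ij}+B_{ij})-\sum_{i,j}(\epsilon_i-\epsilon_j)_+G_{ij}(t)\Big]\ud t.
\end{equation}
\end{lemma}
For a constant variance and a change of SNR, this is the identity of \cite{gsv}. The next lemma controls the sums of the $G_{ij}$ across a cut.

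\begin{lemma}[Cut inequalities]\label{lem:cut}
Partition the indices into $L$ and $R$, and let $G_L(t)=\sum_{i\in L,\,j\in R}G_{ij}(t)$. For every $t\ge0$:
\begin{enumerate}[(i)]
\item If $s_i\ge s_j$ for all $i\in L$ and $j\in R$, then $G_L(t)\ge0$.
\item For any partition, $G_L(t)\ge-d\sum_{i\in L,\,j\in R}\omega_{ij}(t)\,|s_i-s_j|$.
\end{enumerate}
\end{lemma}

The last lemma stops a Brownian motion at a barrier, a familiar device in Skorokhod embedding \cite{obloj}.

\begin{lemma}\label{lem:stop}
Let $s:\bR\to(0,\infty)$ be continuous, let $z\in\bR$ and $v\ge s(z)$, and let $(M_t)$ be a standard Brownian motion started at $z$. Put $T=\inf\{t\ge0:v-t\le s(M_t)\}$ and $X=M_T$. Then $T=v-s(X)$, and $X+\sqrt{s(X)}\,Z\sim\cN(z,v)$ for an independent standard Gaussian $Z$.
\end{lemma}
The lemmas are proved in Sections \ref{pf:red}--\ref{pf:stop}.

\section{Numerical Results}\label{sec:num}
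Take $a_1=b_1=1$ in Theorem \ref{thm:exact}(i). Then $W_1\succeq W_2$ exactly when $b_2\ge1$ and $a_2\ge(1+\sqrt{1+3b_2^2})/3$. By part (iii), an argument based on degradation would need $a_2\ge b_2$.
\begin{center}
\begin{tabular}{l|cccc}
$b_2$ & $1$ & $4$ & $15$ & $56$\\\hline
least $a_2$ with $W_1\succeq W_2$ & $1$ & $8/3$ & $9$ & $98/3$
\end{tabular}
\end{center}
Thus no input does better with the variance $9+15x$ than with $1+x$. Some input does strictly better with $8+15x$ than with $1+x$, although the former is at least eight times the latter everywhere.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:main}
Differentiating \eqref{eq:kl} gives
\[
2s(x')\,\partial_\tau\KL_{W_\tau}(x\|x')=\partial_\tau|m(x)-m(x')|^2-\epsilon(x')|m(x)-m(x')|^2+B(x,x').
\]
The maximum of the right side over the two orderings of the pair is $A(x,x')+B(x,x')$. Together with Lemma \ref{lem:red}(ii), this proves (i).

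For the sufficiency statements, Lemma \ref{lem:red}(i) lets us take $\mu$ finitely supported. We show that the integrand of \eqref{eq:der} is nonpositive. Let $L_c=\{i:\epsilon_i>c\}$. Since $(\epsilon_i-\epsilon_j)_+=\int_\bR\mathbf 1\{\epsilon_j\le c<\epsilon_i\}\ud c$, we have
\begin{equation}\label{eq:layer}
\sum_{i,j}(\epsilon_i-\epsilon_j)_+G_{ij}(t)=\int_\bR G_{L_c}(t)\ud c.
\end{equation}
If $B\ge0$, then $\epsilon_i>\epsilon_j$ implies $s_i\ge s_j$. Lemma \ref{lem:cut}(i) applies to every $L_c$, so \eqref{eq:layer} is nonnegative. The integrand is therefore at most $\sum_{i<j}\omega_{ij}(A_{ij}+B_{ij})$, which proves (ii).

In general, Lemma \ref{lem:cut}(ii) bounds \eqref{eq:layer} from below by
\[
-d\sum_{i,j}\omega_{ij}(\epsilon_i-\epsilon_j)_+|s_i-s_j|=-\sum_{i<j}\omega_{ij}|B_{ij}|.
\]
The integrand is then at most $\sum_{i<j}\omega_{ij}(A_{ij}+B_{ij}+|B_{ij}|)$, which proves (iii).\qed

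\subsection{Proof of Theorem \ref{thm:two}}\label{pf:two}
For (i), keep the variance fixed and take $m_\tau(x)=(1-\tau)\sqrt\gamma\,x$ for $\tau\in[0,1]$. Then $A\le0$ and $B=0$, so Theorem \ref{thm:main} applies.

For the other parts, keep $m(x)=\sqrt\gamma\,x$ and take
\[
\log s_\tau=(1-\tau)\log\sigma_1^2+\tau\log\sigma_2^2,\qquad\tau\in[0,1],
\]
so that $\epsilon=\log(\sigma_2^2/\sigma_1^2)$. For a pair $x,x'$, put $\delta_k=\log(\sigma_k^2(x)/\sigma_k^2(x'))$.

In (ii), we may label the pair so that $\delta_1,\delta_2\ge0$. Then $s_\tau(x)\ge s_\tau(x')$. If \eqref{eq:flat} holds, then $\epsilon\ge0$ and $\epsilon(x)-\epsilon(x')=\delta_2-\delta_1\le0$. Hence $A\le0$ and $B\le0$, and Theorem \ref{thm:main}(iii) applies. Conversely, if the order holds for all $\gamma>0$, Lemma \ref{lem:red}(ii) gives
\[
\frac{\gamma|x-x'|^2}{\sigma_1^2(x')}+d\,F(\ue^{\delta_1})\ge\frac{\gamma|x-x'|^2}{\sigma_2^2(x')}+d\,F(\ue^{\delta_2})
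\]
for every ordered pair. Letting $\gamma\to\infty$ with $x\ne x'$ yields $\sigma_1(x')\le\sigma_2(x')$. When $\delta_1,\delta_2\ge0$, letting $\gamma\to0$ yields $\delta_1\ge\delta_2$, since $F$ is strictly increasing on $[1,\infty)$.

In (iii), $\log s_\tau$ is $K$-Lipschitz and $s_\tau\le S$, so $s_\tau$ is $SK$-Lipschitz. Also $\epsilon$ is $2K$-Lipschitz and $\epsilon\ge\eta$. Therefore
\[
A+B+|B|\le(4dSK^2-\eta\gamma)|x-x'|^2\le0,
\]
and Theorem \ref{thm:main}(iii) applies again.\qed

\subsection{Proof of Theorem \ref{thm:exact}}\label{pf:exact}
\textbf{Shot noise.} Let $J(a,b)=1/a+b^2/(2a^2)$, the Fisher information at $x=0$. By \eqref{eq:kl},
\[
\lim_{x\to0}\frac{2\KL_{W_k}(x\|0)}{x^2}=J(a_k,b_k),\qquad
\lim_{x\to\infty}\frac{2\KL_{W_k}(0\|x)}{x}=\frac1{b_k},
\]
with $1/0=\infty$. So \eqref{eq:shot} is necessary, by Lemma \ref{lem:red}(ii).

Now assume \eqref{eq:shot}, and let $J_1=J(a_1,b_1)$. We use $b\in[b_1,b_2]$ as the parameter of the family $s(x)=a+bx$, where
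\[
a=a(b)=\frac{1+\sqrt{1+2J_1b^2}}{2J_1}
\]
solves $J(a,b)=J_1$. Implicit differentiation gives $\dot a=ab/(a+b^2)\ge0$. Hence
\[
a-b\dot a=\frac{a^2}{a+b^2}>0,\qquad b(a-b\dot a)=a\dot a.
\]
We have $\epsilon(x)=(\dot a+x)/s(x)$ and, for $x<x'$,
\[
\epsilon(x')-\epsilon(x)=\frac{(a-b\dot a)(x'-x)}{s(x)s(x')}>0.
\]
Using $a\le s(x')$, we obtain
\[
0\le B(x,x')=\frac{a\dot a\,(x'-x)^2}{s(x)s(x')}\le\frac{\dot a+x}{s(x)}(x'-x)^2=-A(x,x').
\]
By Theorem \ref{thm:main}(ii), $W_1$ is more capable than the channel with variance $a(b_2)+b_2x$. Since $J$ is strictly decreasing in $a$, we have $a(b_2)\le a_2$. So $W_2$ is obtained from that channel by adding independent Gaussian noise, and $W_1\succeq W_2$.

\textbf{Rician fading.} As a real channel, $W_k$ has $d=2n$, $m(x)=h_kx$ and $s(x)=(1+\nu_k|x|^2)/2$. Also $P_k=|h_k|^2+n\nu_k$. By \eqref{eq:kl},
\[
\lim_{|x|\to\infty}\frac{\KL_{W_k}(x\|0)}{|x|^2}=P_k,\qquad
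\lim_{|x|\to\infty}\KL_{W_k}(x\|{-x})=\frac{4n\kappa_k}{1-\kappa_k}.
\]
So \eqref{eq:rice} is necessary.

Now assume \eqref{eq:rice}. Rescale the common input so that $P_1=n$. Apply a unitary map to each output so that $h_1$ and $h_2$ are nonnegative multiples of one unit vector $\mathbf e$. Consider
\[
m_\tau(x)=\sqrt{n(1-\tau)}\,x\,\mathbf e,\qquad s_\tau(x)=\frac{1+\tau|x|^2}{2},\qquad 1-\kappa_1\le\tau\le1-\kappa_2.
\]
This is the Rician channel with average gain $n$ and line-of-sight fraction $1-\tau$. If the interval includes $\tau=1$, the substitution $\tau=\sin^2\varphi$ makes the family smooth and multiplies $A$ and $B$ by the same nonnegative factor. It is therefore enough to check signs in the parameter $\tau$.

Here $\epsilon(x)=|x|^2/(1+\tau|x|^2)$. For $u=|x|\le v=|x'|$, equations \eqref{eq:A} and \eqref{eq:B} give
\[
A=-n|x-x'|^2\,\frac{1+u^2}{1+\tau u^2},\qquad
B=\frac{n\tau(v-u)^2(u+v)^2}{(1+\tau u^2)(1+\tau v^2)}\ge0.
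\]
We have $v-u\le|x-x'|$. By the Cauchy--Schwarz inequality and $\tau\le1$,
\[
\tau(u+v)^2\le\tau(1+u^2)(1+v^2)\le(1+u^2)(1+\tau v^2).
\]
Thus $A+B\le0$. By Theorem \ref{thm:main}(ii), $W_1$ is more capable than the channel with parameters $(P_1,\kappa_2)$. Multiplying the output of that channel by $\sqrt{P_2/P_1}$ and adding independent $\mathcal{CN}(0,(1-P_2/P_1)I_n)$ noise produces $W_2$.

\textbf{Failure of the less noisy order.} We use the known fact that this order implies domination of $\chi^2$ divergences; see \cite{mp}. Let $f_{k,x}$ be the output density of $W_k$ at the letter $x$. The divergence $\chi^2(f_{k,x}\|f_{k,0})$ is finite exactly when the variance at $x$ is less than twice the variance at $0$. Under either assumption in (iii), we can choose $x$ so that it is finite for $k=1$ and infinite for $k=2$.

Put $g_k=(1-\eta)f_{k,0}+\eta f_{k,x}$. Let a binary $U$ choose between the input laws $\delta_0$ and $(1-\eta)\delta_0+\eta\delta_x$. If $W_1$ were less noisy, the argument of Lemma \ref{lem:red}(ii), applied to $U$, would give $\KL(g_1\|f_{1,0})\ge\KL(g_2\|f_{2,0})$. The left side is at most $\eta^2\chi^2(f_{1,x}\|f_{1,0})$. Fatou's lemma, applied to the nonnegative integrand $(1+z)\log(1+z)-z$, shows that the right side divided by $\eta^2$ tends to infinity as $\eta\to0$. This is a contradiction.\qed

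\subsection{Proof of Theorem \ref{thm:out}}\label{pf:out}
(i) Let $X_2$ be an admissible input of the second channel. Given $X_2=z$, draw $X_1$ by Lemma \ref{lem:stop} with $s=\sigma_1^2$ and $v=\sigma_2^2(z)$, and send it through the first channel. Then $(X_2,Y_1)$ has the law of $(X_2,Y_2)$. So $X_1$ is admissible, and $\MI(X_1;Y_1)\ge\MI(X_2;Y_1)=\MI(X_2;Y_2)$.

(ii) For an admissible input, let $z=\E X=\E Y$. Since $\log\sigma$ is affine, the conditional differential entropy is $\mathrm h(Y|X)=\frac12\log(2\pi\ue\,\sigma^2(z))$. Also $\mathrm h(Y)\le\frac12\log(2\pi\ue(P-z^2))$. This gives the upper bound.

As the constraint can be met, some $x$ satisfies $x^2+\sigma^2(x)\le P$. The maximum is therefore nonnegative, and a maximizer $z$ satisfies $P-z^2\ge\sigma^2(z)$. Lemma \ref{lem:stop} supplies an input with output law $\cN(z,P-z^2)$, which attains the bound.

(iii) By \eqref{eq:kl}, every letter has output divergence $u^2/2$ from $\cN(0,1)$. Hence, for every input,
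\[
\MI(X;Y)=u^2/2-\KL\big(\mu_Y\|\cN(0,1)\big).
\]
Extend $s=\sigma^2$ continuously by the value $1$ outside $[-u,u]$, and apply Lemma \ref{lem:stop} with $z=0$ and $v=1$. Since $s(0)<1$, we have $T>0$. So $s(X)<1$ and $|X|<u$. This input has output $\cN(0,1)$ and attains $u^2/2$. It has no atoms, because $\Pr\{X=x\}\le\Pr\{M_{1-s(x)}=x\}=0$ for $|x|<u$.

Every optimal input has output $\cN(0,1)$, and so satisfies
\[
\E\exp\big(\lambda X-\lambda^2(1-s(X))/2\big)=1\qquad\text{for all real }\lambda.
\]
Letting $\lambda\to\pm\infty$ excludes atoms at $\pm u$. If the support were a finite subset of $(-u,u)$, the expectation would tend to zero.\qed

\subsection{Proof of Lemma \ref{lem:red}}\label{pf:red}
(i) Let $\mu_N$ be the empirical law of i.i.d.\ samples $X_1,\dots,X_N$ from $\mu$, and let $X$ be one of them chosen uniformly. Then $X\sim\mu$ and
\[
\E\,\MI(\mu_N,W_1)=\MI(X;Y_1|X_1,\dots,X_N)\le\MI(\mu,W_1).
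\]
For fixed finite partitions of the input and output spaces, the quantized joint law under $\mu_N$ converges almost surely to that under $\mu$. Mutual information is the supremum over a countable sequence of such quantizations. Hence $\liminf_N\MI(\mu_N,W_2)\ge\MI(\mu,W_2)$ almost surely. The hypothesis and Fatou's lemma complete the proof.

(ii) This is the limit used in \cite{verdu}. Let $\mu=\eta\delta_x+(1-\eta)\delta_{x'}$, let $f_x,f_{x'}$ be the conditional output densities, and let $f$ be the output density. Then
\[
\eta\KL(f_x\|f)\le\MI(\mu,W)=\eta\KL(f_x\|f_{x'})-\KL(f\|f_{x'})\le\eta\KL(f_x\|f_{x'}).
\]
By lower semicontinuity of relative entropy, $\MI(\mu,W)/\eta\to\KL(f_x\|f_{x'})$ as $\eta\to0$. Apply this to both channels.\qed

\subsection{Proof of Lemma \ref{lem:der}}\label{pf:der}
Gradients are taken in $y$. Define
\[
\pi_i=\frac{q_i}{Q},\qquad\rho_i=\nabla\log q_i=\beta_i(m_i-y),\qquad
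\bar\rho=\sum_k\pi_k\rho_k,\qquad\bar\beta=\sum_k\pi_k\beta_k.
\]
Then $\nabla\log\pi_i=\rho_i-\bar\rho$ and $\partial_t\log\pi_i=\bar\beta-\beta_i$. Note that $w_{ij}\le q_i$, and that $|\log\pi_i|$ grows at most quadratically in $y$. Every integrand in this proof and the next is therefore bounded by a polynomial times a Gaussian, locally uniformly in the parameters. This justifies all differentiations and integrations by parts.

At $t=0$, we have $\MI(\mu,W_\tau)=-\sum_ip_i\log p_i+\sum_i\int q_i\log\pi_i\ud y$. Moreover,
\[
\partial_\tau q_i=-\nabla\cdot(q_iu_i),\qquad\text{where}\quad u_i(y)=\partial_\tau m_i+\frac{\epsilon_i}{2}(y-m_i).
\]
Since $\sum_iq_i\,\partial_\tau\log\pi_i=0$, it follows that $\partial_\tau\MI(\mu,W_\tau)=\Phi(0)$, where
\[
\Phi(t)=\sum_i\int q_i\,u_i\cdot\nabla\log\pi_i\ud y.
\]
The bound $|\nabla\log\pi_i|\le C(1+|y|)$ is uniform in $t$, so $\Phi(t)\to0$ as $t\to\infty$. Differentiate in $t$, and integrate by parts in the term containing $\nabla\partial_t\log\pi_i$:
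\begin{align*}
-\Phi'(t)&=\sum_i\int q_i\Big[\beta_i\,u_i\cdot(\rho_i-\bar\rho)+(\nabla\cdot u_i+u_i\cdot\rho_i)(\bar\beta-\beta_i)\Big]\ud y\\
&=\sum_{i,j}\int w_{ij}\Big[u_i\cdot(\beta_j\rho_i-\beta_i\rho_j)+\frac{d\,\epsilon_i}{2}(\beta_j-\beta_i)\Big]\ud y.
\end{align*}
Now $\beta_j\rho_i-\beta_i\rho_j=\beta_i\beta_j(m_i-m_j)$, which does not depend on $y$, and $\beta_j-\beta_i=\beta_i\beta_j(s_i-s_j)$. Grouping $(i,j)$ with $(j,i)$ gives
\[
-2\Phi'(t)=\sum_{i<j}\Big[\omega_{ij}\big(\partial_\tau|m_i-m_j|^2+B_{ij}\big)-\epsilon_iG_{ij}-\epsilon_jG_{ji}\Big].
\]
By definition, $G_{ij}+G_{ji}=\omega_{ij}|m_i-m_j|^2$. Therefore
\[
\epsilon_iG_{ij}+\epsilon_jG_{ji}=\min\{\epsilon_i,\epsilon_j\}\,\omega_{ij}|m_i-m_j|^2+(\epsilon_i-\epsilon_j)_+G_{ij}+(\epsilon_j-\epsilon_i)_+G_{ji}.
\]
Substituting and integrating over $t\in[0,\infty)$ proves \eqref{eq:der}.\qed

\subsection{Proof of Lemma \ref{lem:cut}}\label{pf:cut}
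We may assume that $L$ and $R$ are nonempty. With the notation of Section \ref{pf:der},
\[
\nabla w_{ij}=w_{ij}\zeta_{ij},\quad\text{where }\zeta_{ij}=\rho_i+\rho_j-\bar\rho,
\qquad\text{and}\qquad
-\partial_tw_{ij}=(\beta_i+\beta_j-\bar\beta)w_{ij}.
\]

\textbf{Part (i).} Since $G_L(t)\to0$ as $t\to\infty$, it suffices to show that $G_L'\le0$. Put $\lambda_k=\pi_k\beta_k$. Writing $\rho_k=\beta_k(m_k-m_i)-\beta_k(y-m_i)$, we get
\[
(\beta_i+\beta_j-\bar\beta)(y-m_i)=\beta_j(m_j-m_i)-\sum_k\lambda_k(m_k-m_i)-\zeta_{ij}.
\]
Also $\int w_{ij}\zeta_{ij}\ud y=0$ and $\beta_i\beta_jw_{ij}=Q\lambda_i\lambda_j$. Hence $-G_L'(t)=\int Q\,\Psi\ud y$, where
\[
\Psi=\sum_{i\in L,\,j\in R}\lambda_i\lambda_j\Big[\beta_j|m_j-m_i|^2-(m_j-m_i)\cdot\sum_k\lambda_k(m_k-m_i)\Big].
\]
We show that $\Psi\ge0$ at every point. Let
\[
\pi_L=\sum_{i\in L}\pi_i,\qquad\lambda_L=\sum_{i\in L}\lambda_i,\qquad m_L=\frac1{\lambda_L}\sum_{i\in L}\lambda_im_i,
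\]
and define $\pi_R,\lambda_R,m_R$ in the same way. By the Cauchy--Schwarz inequality,
\[
\sum_{j\in R}\lambda_j\beta_j|m_j-m_i|^2=\sum_{j\in R}\pi_j|\beta_j(m_j-m_i)|^2\ge\frac{\lambda_R^2}{\pi_R}|m_R-m_i|^2.
\]
Split the sum over $k$ into $R$ and $L$, and use $1/\pi_R-1=\pi_L/\pi_R$. This gives
\[
\Psi\ge\frac{\pi_L}{\pi_R}\lambda_R^2\sum_{i\in L}\lambda_i|m_R-m_i|^2-\lambda_R\lambda_L\sum_{i\in L}\lambda_i(m_R-m_i)\cdot(m_L-m_i).
\]
Let $V=\sum_{i\in L}\lambda_i|m_i-m_L|^2$. Because $\sum_{i\in L}\lambda_i(m_L-m_i)=0$, the first sum is at least $V$ and the second equals $V$. Thus
\[
\Psi\ge\pi_L\lambda_RV\left(\frac{\lambda_R}{\pi_R}-\frac{\lambda_L}{\pi_L}\right).
\]
The two fractions are weighted averages of $\beta_k$ over $R$ and over $L$. By assumption $\beta_j\ge\beta_i$ for $j\in R$ and $i\in L$, so $\Psi\ge0$.

\textbf{Part (ii).} Fix $i\in L$ and $j\in R$, and write $w=w_{ij}$, $\zeta=\zeta_{ij}$ and $\theta=\min\{\beta_j/\beta_i,1\}$. From $\beta_j(m_j-m_i)=\rho_j-(\beta_j/\beta_i)\rho_i$ we obtain
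\[
G_{ij}=\int w\Big(\frac{\beta_j}{\beta_i}|\rho_i|^2-\rho_i\cdot\rho_j\Big)\ud y\ge\int w\big(\theta|\rho_i|^2-\rho_i\cdot\rho_j\big)\ud y.
\]
Let $\xi_k=\rho_k-\bar\rho$, so that $\xi_j=\zeta-\rho_i$ and $\xi_i=\zeta-\rho_j$. Expanding the right side verifies the identity
\[
\theta|\rho_i|^2-\rho_i\cdot\rho_j=\theta|\xi_j|^2+(1-\theta)|\zeta|^2-\xi_i\cdot\xi_j-\zeta\cdot\big((1-2\theta)\rho_i+\rho_j\big).
\]
Its first two terms are nonnegative. Integration by parts gives $\int w\,\zeta\cdot\rho_k\ud y=d\,\beta_k\int w\ud y$, and $(1-2\theta)\beta_i+\beta_j=|\beta_i-\beta_j|=\beta_i\beta_j|s_i-s_j|$. Therefore
\[
G_{ij}\ge-\int w_{ij}\,\xi_i\cdot\xi_j\ud y-d\,\omega_{ij}|s_i-s_j|.
\]
Finally, $\sum_k\pi_k\xi_k=0$ implies
\[
-\sum_{i\in L,\,j\in R}w_{ij}\,\xi_i\cdot\xi_j=Q\,\Big|\sum_{i\in L}\pi_i\xi_i\Big|^2\ge0.
\]
Summing over the cut proves the claim.\qed

\subsection{Proof of Lemma \ref{lem:stop}}\label{pf:stop}
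The continuous function $t\mapsto v-t-s(M_t)$ is nonnegative at $t=0$ and negative at $t=v$. Hence $T<v$ and $v-T=s(X)$. By the strong Markov property, the conditional law of $M_v-M_T$ given the past at $T$ is $\cN(0,s(X))$. So $X+\sqrt{s(X)}\,Z$ has the law of $M_v$, which is $\cN(z,v)$.\qed

\section{Conclusion}
We reduced the comparison of signal-dependent isotropic Gaussian channels, over all inputs, to inequalities between pairs of letters. The criterion is exact along smooth families in which larger variances have larger relative growth rates. This was enough to determine the more capable order for the shot-noise and Rician models, and to obtain broadcast and secrecy capacities beyond the degraded case. One question is left open: for an arbitrary smooth increase of the variance function, can the threshold $2\gamma^*$ in Corollary \ref{cor:thr} be replaced by $\gamma^*$?

\end{document}
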